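# ON DIAGONAL STABILITY OF Z-TRANSFORMATIONS AND A CHARACTERIZATION OF SYMMETRIC CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a **Z**-matrix $A$ satisfies $Ad>0$ and $A^Te>0$ for positive vectors $d$ and $e$, then $D=\operatorname{diag}(e_i/d_i)$ makes $DA+A^TD$ positive definite. This construction is known to extend to **Z**-transformations on symmetric cones. In this paper, it is shown that it extends to no other finite dimensional proper cone. On every such cone that is not symmetric, there are two **Z**-transformations that share the vectors $d$ and $e$, and hence a copositive Lyapunov function, but have no common positive definite quadratic Lyapunov function. No homogeneity, self-duality, or smoothness is assumed. Two further characterizations of symmetric cones are given in terms of the Stein inequality. One of them implies that on a proper hyperbolicity cone that is not symmetric, some Schur stable cone-preserving transformation has no Stein solution among the Hessians of the hyperbolic barrier.

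**Key words.** **Z**-transformation, Diagonal stability, Symmetric cone, Common Lyapunov function, Copositivity, Stein inequality.

**AMS subject classifications.** 15B48, 17C20, 34D20, 52A20, 93D30.

## 1. Introduction.

Let $K$ be a proper cone in a finite dimensional real Hilbert space $H$, with interior $K^\circ$ and dual $K^*$. A linear transformation $L$ on $H$ is a **Z**-transformation on $K$, written $L\in\mathbf Z(K)$, if
$$[x\in K,\ y\in K^*,\ \langle x,y\rangle=0]\ \Rightarrow\ \langle Lx,y\rangle\le 0 .$$
These are the transformations for which the system $\dot x+Lx=0$ leaves $K$ invariant [17]. For $d\in K^\circ$ and $e\in(K^*)^\circ$, put
$$\mathbf Z(K;d,e):=\{L\in \mathbf Z(K):\ Ld\in K^\circ,\ L^*e\in (K^*)^\circ\}.$$
A **Z**-transformation is positive stable exactly when it lies in one of these sets. The vectors $e$ and $d$ then give linear Lyapunov functions for the system and its adjoint.

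On the orthant $\mathbb R^n_+$, these two vectors also produce a quadratic Lyapunov function. With $D=\operatorname{diag}(e_i/d_i)$, the matrix $DA+A^TD$ is positive definite for every $A\in\mathbf Z(\mathbb R^n_+;d,e)$; see [2], [3]. This is the *diagonal stability* of **Z**-matrices. The solution $D$ comes from a fixed $n$-parameter family, and it depends on $A$ only through $d$ and $e$.

Gowda [7], motivated by results of Moldovan and Gowda [13] and a question of Bundfuss and Dür [4], proved a Lyapunov theorem for **Z**-transformations on reproducing cones, with copositivity in place of positive definiteness. In his list of stability criteria ([7], Proposition 3.7), diagonal stability is stated for the orthant alone. A *copositive* version is available on every proper cone, since $\langle x,e\rangle^2$ is a copositive Lyapunov function for all of $\mathbf Z(K;d,e)$. The question is on which cones "copositive" can be improved to "positive definite".

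Gowda and Tao [9] extended diagonal stability to symmetric (that is, homogeneous and self-dual) cones, with quadratic representations in place of diagonal matrices. A Lie-theoretic treatment is given by Dalin, Ovseevich, and Margaliot [5], and a related bounded real lemma by Shen and Lam [18]. Vladu [19] shows that some other properties of positive systems need only self-duality, and remarks that symmetric cones appear to be the natural setting for diagonal solutions. To our knowledge, no converse has been proved.

By Lyapunov's theorem, a single positive stable transformation always has a quadratic Lyapunov function. A converse must therefore involve several transformations or restrict the solutions. We prove one of each kind. The first (Theorem 5.1) is the equivalence of the following, for any proper cone $K$:

- (i) $K$ is symmetric with respect to some inner product.
- (ii) For all $d\in K^\circ$ and $e\in (K^*)^\circ$, the set $\mathbf Z(K;d,e)$ has a common positive definite quadratic Lyapunov function.
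- (iii) For all such $d$ and $e$, any *two* members of $\mathbf Z(K;d,e)$ have one.

The second (Theorem 6.2) concerns single transformations in discrete time. We define *diagonal families*, which include the positive diagonal matrices, the quadratic representations, and the Hessians of a hyperbolic barrier. We show that $K$ is symmetric if and only if some diagonal family contains a solution of the Stein inequality for every Schur stable transformation that preserves $K$.

Both results come from one geometric theorem. We decompose a pair $(x,y)\in K^\circ\times(K^*)^\circ$ into two complementary pairs. The Lyapunov inequalities force an identity between different decompositions of the same pair, which resembles the symmetry of transition probabilities of Alfsen and Shultz [1]. From this identity we derive the facial structure of $K$ and then, by an argument patterned on Hopf's argument for geodesic flows [11], an order-reversing map from $K^\circ$ onto $(K^*)^\circ$. A theorem of Walsh [20] completes the proof.

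The paper is organized as follows. Section 2 collects background material. The identity is introduced in Section 3, and Section 4 shows that it forces $K$ to be symmetric. Section 5 treats the Lyapunov inequality and Section 6 the Stein inequality.

## 2. Preliminaries.

Throughout, $n=\dim H\ge1$ and $K$ is a *proper* cone, that is, closed, convex, pointed, and with nonempty interior. It is *symmetric* if its linear automorphisms act transitively on $K^\circ$ and it is self-dual for some inner product. We write $\Pi(K)$ for the set of linear transformations $T$ with $T(K)\subseteq K$, and $a\otimes f$ for the transformation $u\mapsto\langle u,f\rangle a$.

The notation $D\succ0$ (respectively, $D\succeq0$) means that $D$ is self-adjoint and positive definite (semidefinite). For $D\succ0$, $\|\cdot\|_D$ denotes the norm $\langle Du,u\rangle^{1/2}$ and the induced operator norm. An idempotent of norm at most one is self-adjoint for the corresponding inner product.

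Inequalities between vectors refer to the order of $K$, or to that of $K^*$ for vectors on the dual side. For $b\in K$, the set
$$\operatorname{face}(b):=\{u\in K: u\le tb\text{ for some }t>0\}$$
is the unique face having $b$ in its relative interior (ri). An *atom* is a nonzero vector that spans an exposed ray. We use three standard facts; see [16].

- (F1) If $b\in K$ and $\langle w,z\rangle>0$ for all nonzero $z\in K^*\cap b^\perp$, then $b+\varepsilon w\in K^\circ$ for small $\varepsilon>0$.
- (F2) If a subspace $U$ meets $K^\circ$, then every linear functional on $U$ that is nonnegative on $K\cap U$ is the restriction of an element of $K^*$.
- (F3) (Straszewicz) $K$ is the closed convex cone generated by its atoms.

**Proposition 2.1.** ([9]; [7], Proposition 3.7) *A transformation $L\in\mathbf Z(K)$ is positive stable if and only if $Ld\in K^\circ$ for some $d\in K^\circ$, and if and only if $L^*e\in(K^*)^\circ$ for some $e\in (K^*)^\circ$.*

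**Proposition 2.2.** ([6], Chapter III) *Suppose $K$ is homogeneous and $K^*=K$. Then $K$ is the cone of squares of a Euclidean Jordan algebra on $H$. For $w\in K^\circ$, the quadratic representation $P(w)$ satisfies $P(w)\succ0$ and $P(w)K=K$. For each $d\in K^\circ$, the map $w\mapsto P(w)d$ is a homeomorphism of $K^\circ$, with inverse $e\mapsto P(d^{-1/2})\big(P(d^{1/2})e\big)^{1/2}$.*

**Proposition 2.3.** (Walsh [20], Theorem 1.1 and Corollary 1.2) *Let $K$ and $K'$ be finite dimensional proper cones. Suppose there is a bijection $\Psi:K^\circ\to (K')^\circ$ such that $\Psi(tx)=t^{-1}\Psi(x)$ for $t>0$, and both $\Psi$ and $\Psi^{-1}$ reverse the order. Then $K$ is symmetric.*

## 3. Splittings and reciprocal cones.

A *pair* is an element $(x,y)$ of $K^\circ\times(K^*)^\circ$. It is *normalized* if $\langle x,y\rangle=1$. A *splitting* of a pair $(x,y)$ is a couple $(a,f)$ such that
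$$x=a+b,\quad y=f+g,\qquad a,b\in K,\quad f,g\in K^*,\qquad \langle a,g\rangle=\langle b,f\rangle=0 .$$
The letters $b$ and $g$ always denote these complements, and carry the same primes or indices as $a$ and $f$. The *value* of the splitting is
$$s=\langle a,f\rangle=\langle a,y\rangle=\langle x,f\rangle .$$
Apart from the *trivial* splittings $(0,0)$ and $(x,y)$, all of $a,b,f,g$ are nonzero boundary points. If $(a,f)$ is a splitting of $(x,y)$, then so is $(b,g)$. Moreover, $(\sigma a,\tau f)$ is a splitting of $(\sigma a+b,\tau f+g)$ for all $\sigma,\tau>0$.

For $x\in K^\circ$ and $0\ne u\in K$, let
$$m_x(u):=\min\{t: u\le tx\}=\max_{0\neq z\in K^*}\frac{\langle u,z\rangle}{\langle x,z\rangle},$$
and define $m_y$ on $K^*$ in the same way. In a nontrivial splitting, $m_x(a)=m_y(f)=1$. For $x\in K$ and $y\in K^*$, put
$$\lambda(x,y):=\inf\left\{\frac{\langle u,y\rangle\langle x,z\rangle}{\langle u,z\rangle}: u\in K,\ z\in K^*,\ \langle u,z\rangle>0\right\}.\tag{3.1}$$
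This function is upper semicontinuous. It is concave, increasing, and positively homogeneous in each variable, and it is positive exactly on pairs. For a pair,
$$\lambda(x,y)=\min\{\langle u,y\rangle:u\in\Gamma_x\},\qquad \Gamma_x:=\{0\ne u\in K:m_x(u)=1\},\tag{3.2}$$
where $\Gamma_x$ is compact, and we set
$$\mu(x,y):=\lambda(x,y)/\langle x,y\rangle\in(0,1].$$
For positive definite matrices $X$ and $Y$, for example, $\lambda(X,Y)$ is the least eigenvalue of $XY$. In general, $1/\mu-1$ is the Minkowski asymmetry of the base of $K$ cut out by $y$, taken about the point on the ray of $x$.

The value of a nontrivial splitting is at least $\lambda(x,y)$. We call the splitting a *contact* if equality holds. All notions in this section are unchanged when the roles of $K$ and $K^*$ are interchanged, so each statement has a dual. Item (ii) below is the usual optimality condition for Minkowski centers; compare Klee [12].

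**Lemma 3.1.** *Let $n\ge2$, let $(x,y)$ be a pair, and write $\lambda=\lambda(x,y)$.*

- (i) *If $(u,z)$ attains the infimum in (3.1), then $(u/m_x(u),z/m_y(z))$ is a contact. The minimizers in (3.2) are exactly the first members of contacts.*
- (ii) *Suppose $(x,y)$ is normalized, and $y$ lies in a subspace $W$ and maximizes $\mu(x,\cdot)$ on $W\cap(K^*)^\circ$. Then there are contacts $(a_i,f_i)$ and weights $c_i>0$ with $\sum c_i=1$ such that $\lambda x-\sum c_ia_i\in W^\perp$.*

*Proof.* (i) Put $a=u/m_x(u)$ and $f=z/m_y(z)$. Optimality in $z$ gives $\langle x-a,f\rangle=0$, and optimality in $u$ gives $\langle a,y-f\rangle=0$. So $(a,f)$ is a splitting of value $\lambda$. It is nontrivial, because $\Gamma_x$ contains a point other than $x$ and hence $\lambda<\langle x,y\rangle$. If $a$ is a minimizer in (3.2) and $z$ attains $m_x(a)$, then $(a,z)$ attains (3.1). Conversely, the first member of a contact is clearly a minimizer.

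(ii) Let $M$ be the compact set of minimizers in (3.2). If $\lambda x\notin\operatorname{conv}M+W^\perp$, there is $w\in W$ with $\langle a,w\rangle>\lambda\langle x,w\rangle$ for all $a\in M$. Subtracting $\langle x,w\rangle y$ from $w$, we may assume that $\langle x,w\rangle=0$. By (3.2) and compactness, $\mu(x,y+\varepsilon w)>\lambda$ for small $\varepsilon>0$, a contradiction. ∎

**Definition 3.2.** The cone $K$ is *reciprocal* if, for every normalized pair $(x,y)$ and every nontrivial splitting $(a,f)$ of it, with value $s$, there is $k>0$ such that
$$\langle a-sx,f'\rangle=k\,\langle a',f-sy\rangle\quad\text{for all contacts }(a',f')\text{ of }(x,y).\tag{3.3}$$

The two inner products in (3.3) equal $\langle a,f'\rangle-s\lambda$ and $\langle a',f\rangle-s\lambda$. So (3.3) holds with $k=1$ if $\langle a,f'\rangle=\langle a',f\rangle$ for all contacts.

We shall use reciprocity through the following property of $\mu$. It is formulated for general functions so that it passes to faces.

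**Definition 3.3.** A positive function $h$ on pairs is *balanced* if the following hold:

- (B1) $h\le\mu$.
- (B2) If $\theta\geq1$, $\theta^{-1}x\le x'\le\theta x$, and $\theta^{-1}y\le y'\le\theta y$, then $h(x',y')\le\theta^4h(x,y)$.
- (B3) For every splitting $(a,f)$ of every pair, $\sup_{\tau>0}h(\sigma a+b,\tau f+g)$ does not depend on $\sigma>0$, and $\sup_{\sigma>0}h(\sigma a+b,\tau f+g)$ does not depend on $\tau>0$.

Both suprema in (B3) then equal the supremum over $\sigma$ and $\tau$, which we denote by $h[a,b;f,g]$.

**Proposition 3.4.** *If $K$ is reciprocal, then $\mu$ is balanced.*

*Proof.* Property (B2), and (B3) for trivial splittings, follow from the monotonicity and homogeneity of $\lambda$. Let $(a,f)$ be nontrivial. By duality, it suffices to show that
$$\rho(\sigma):=\sup_{\tau>0}\mu(\sigma a+b,\tau f+g)$$
is constant. By (B2), $\rho$ is continuous. Since
$$\mu(\sigma a+b,\tau f+g)\le\frac{\min\{\sigma\tau\langle a,f\rangle,\ \langle b,g\rangle\}}{\sigma\tau\langle a,f\rangle+\langle b,g\rangle},\tag{3.4}$$
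the supremum is attained, and the maximizers stay in a compact subset of $(0,\infty)$ when $\sigma$ does.

Let $\sigma_j\to\sigma$, and let $\tau_j$ be a maximizer for $\sigma_j$. Along a subsequence, $\tau_j$ tends to a maximizer $\tau$ for $\sigma$. After rescaling, we may assume that $\sigma=\tau=1$ and that $(x,y)=(a+b,f+g)$ is normalized. Write $\lambda=\lambda(x,y)=\rho(1)$ and $s=\langle a,f\rangle$.

Apply Lemma 3.1(ii) with $W=\operatorname{span}\{f,g\}$. Since $f-sy\in W$ is orthogonal to $x$, we get $\sum c_i\langle a_i,f-sy\rangle=0$. By (3.3), also $\sum c_i\langle a-sx,f_i\rangle=0$. Thus
$$\sum c_i\langle a_i,f\rangle=\sum c_i\langle a,f_i\rangle=s\lambda .$$
Use $(a_i,f_i)$ in (3.1) and average. For small $\alpha$ and $\beta$, this gives
$$\lambda(x+\alpha a,y+\beta f)\le\frac1\lambda\sum c_i\big(\lambda+\beta\langle a_i,f\rangle\big)\big(\lambda+\alpha\langle a,f_i\rangle\big)=\lambda(1+s\alpha+s\beta)+O(|\alpha\beta|).$$
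On the other hand, $\langle x+\alpha a,y+\beta f\rangle=1+s\alpha+s\beta+s\alpha\beta$. Taking $\alpha=\sigma_j-1$ and $\beta=\tau_j-1\to0$, we obtain $\rho(\sigma_j)\le\rho(1)+o(|\sigma_j-1|)$ along the subsequence.

As the original sequence was arbitrary,
$$\limsup_{\sigma'\to\sigma}\frac{\rho(\sigma')-\rho(\sigma)}{|\sigma'-\sigma|}\le0\quad\text{for every }\sigma>0 .$$
A continuous function with this property is both nonincreasing and nondecreasing. ∎

## 4. Reciprocal cones are symmetric.

In Lemmas 4.1–4.4, we assume that $n\ge2$ and that $K$ carries a balanced function $h$. The same is then true of $K^*$.

**Lemma 4.1.** *For every nontrivial splitting $(a,f)$,*
$$K\cap f^\perp=\operatorname{face}(b),\quad K\cap g^\perp=\operatorname{face}(a),\quad K^*\cap b^\perp=\operatorname{face}(f),\quad K^*\cap a^\perp=\operatorname{face}(g).$$

*Proof.* By symmetry, it is enough to show that $K\cap f^\perp\subseteq\operatorname{face}(b)$. Fix $0<c<h[a,b;f,g]$. By (B3) and (B1), for every $\sigma>0$ there is $\tau>0$ with $\lambda(\sigma a+b,\tau f+g)\ge c\langle b,g\rangle$. For $u\in K\cap f^\perp$ and $z\in K^*$, (3.1) then gives
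$$c\langle b,g\rangle\langle u,z\rangle\le\langle u,g\rangle\langle\sigma a+b,z\rangle .$$
Letting $\sigma\to0$, we get $c\langle b,g\rangle u\le\langle u,g\rangle b$. ∎

For atoms $a$ of $K$ and $f$ of $K^*$, write
$$F_f:=K\cap f^\perp,\qquad G_a:=K^*\cap a^\perp .$$
These faces are nonzero. Every $b\in\operatorname{ri}F_f$ exposes $f$, in the sense that $K^*\cap b^\perp=\mathbb R_+f$. Likewise, every $g\in\operatorname{ri}G_a$ exposes $a$. We say that $a$ and $f$ are *linked* if $\langle a,f\rangle>0$. In this case, for any such $b$ and $g$, $(a+b,f+g)$ is a pair and $(a,f)$ is a nontrivial splitting of it.

**Lemma 4.2.**

- (i) *Let $x\in K^\circ$, and let $a$ be an atom with $m_x(a)=1$. Then $x-a\in\operatorname{ri}F_f$ for some atom $f$ linked to $a$.*
- (ii) *If one member of a nontrivial splitting spans an extreme ray, then both members are atoms.*
- (iii) *Both members of a contact are atoms.*

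*Proof.* (i) The point $b=x-a$ lies on the boundary of $K$. Take an extreme vector $f$ of the face $K^*\cap b^\perp$, and take $g\in\operatorname{ri}G_a$. Since $\langle a,f\rangle=\langle x,f\rangle>0$, the vector $f+g$ is interior to $K^*$, and $(a,f)$ is a nontrivial splitting of $(x,f+g)$. By Lemma 4.1, $K^*\cap b^\perp=\mathbb R_+f$ and $F_f=\operatorname{face}(b)$.

(ii) If $a$ is extreme, then $K\cap g^\perp=\mathbb R_+a$ by Lemma 4.1, so $a$ is an atom. By (i), $K^*\cap b^\perp$ is a ray, so $f$ is an atom. The other case is dual.

(iii) Let $(a,f)$ be a contact, and let $z$ be an extreme vector of $K^*\cap b^\perp$. Then $(a,z)$ attains (3.1), so $(a,z/m_y(z))$ is a contact. Now apply (ii) to this contact, and then to $(a,f)$. ∎

**Lemma 4.3.** *Let $a$ and $f$ be linked atoms, and put $F=F_f$ and $G=G_a$.*

- (i) *$K\cap(\operatorname{span}F+\mathbb Ra)=F+\mathbb R_+a$.*
- (ii) *Restriction of functionals maps $\operatorname{span}G$ isomorphically onto the dual of $\operatorname{span}F$, and maps $G$ onto the dual cone of $F$.*

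*Proof.* (i) Suppose $v+ta\in K$ with $v\in\operatorname{span}F$. Pairing with $f$ shows that $t\ge0$. Assume that $v\notin F$, and take $b\in\operatorname{ri}F$. The segment from the interior point $b+a$ to $v+ta$ contains a point $x'=v'+t'a\in K^\circ$ with $t'>0$ and $v'$ on the relative boundary of $F$. For $g\in\operatorname{ri}G$, the couple $(t'a,f)$ is a nontrivial splitting of $(x',f+g)$. By Lemma 4.1, $v'\in\operatorname{ri}F$, a contradiction.

(ii) Take a functional on $\operatorname{span}F$ that is nonnegative on $F$, and extend it by the value $0$ at $a$. By (i) and (F2), it is the restriction of an element of $G$. So $G$ maps onto the dual cone of $F$, and $\dim G\ge\dim F$. By duality, $\dim F\ge\dim G$. Hence the restriction map is bijective on $\operatorname{span}G$. ∎

The next lemma is the analogue of Hopf's argument. Two families of pairs become asymptotic at one end, and so have the same invariant.

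**Lemma 4.4.** *Let the atoms $a$ and $a'$ be linked to $f$, and let $b\in\operatorname{ri}F_f$. If $g\in\operatorname{ri}G_a$ and $g'\in\operatorname{ri}G_{a'}$ agree as functionals on $F_f$, then*
$$h[a,b;f,g]=h[a',b;f,g'].$$

*Proof.* Scale $a'$ so that $\langle a',f\rangle=\langle a,f\rangle$, and fix $\theta>1$. Since $b$ exposes $f$ and $\langle\theta a-a',f\rangle>0$, (F1) shows that
$$\theta(\sigma a+b)-(\sigma a'+b)=(\theta-1)b+\sigma(\theta a-a')\in K\quad\text{for small }\sigma>0 .$$
On $F_f\setminus\{0\}$, the functional $\theta g-g'$ equals $(\theta-1)g$ and is positive. So the dual of (F1) shows that
$$\theta(\tau f+g)-(\tau f+g')=(\theta-1)\tau f+(\theta g-g')\in K^*\quad\text{for large }\tau .$$
The same inclusions hold with primed and unprimed vectors interchanged.

Let $0<c<h[a,b;f,g]$. By (B3), for each $\sigma$ there is $\tau(\sigma)$ with $h(\sigma a+b,\tau(\sigma)f+g)>c$. By (B1) and (3.4), $\tau(\sigma)\to\infty$ as $\sigma\to0$. For small $\sigma$, (B2) therefore gives
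$$h(\sigma a'+b,\tau(\sigma)f+g')\ge\theta^{-4}c .$$
As $c$ and $\theta$ are arbitrary, $h[a',b;f,g']\ge h[a,b;f,g]$. The reverse inequality follows by symmetry. ∎

For linked atoms $a$ and $f$, define
$$S(a,f):=\sup\{h[a,b;f,g]:\ b\in\operatorname{ri}F_f,\ g\in\operatorname{ri}G_a\}.$$
This number depends only on the rays of $a$ and $f$. By Lemmas 4.3(ii) and 4.4 and their duals,
$$S(a,f)=S(a',f)\quad\text{and}\quad S(a,f)=S(a,f')\tag{4.1}$$
whenever both sides are defined.

**Proposition 4.5.** *Let $h$ be a balanced function for a proper cone $K$. Then $\sup_yh(x,y)$ does not depend on $x\in K^\circ$. If $n\ge2$, then for linked atoms $a,f$ and every $b\in\operatorname{ri}F_f$,*
$$S(a,f)=\sup\{h(a+b,\tau f+g):\ \tau>0,\ g\in\operatorname{ri}G_a\}.\tag{4.2}$$

*Proof.* We use induction on $n$. For $n=1$, the assertion is (B3) for the splitting $(x,y)$.

Let $n\ge2$. Regard $F=F_f$ as a proper cone in its span, and identify its dual cone with $G=G_a$ by Lemma 4.3(ii). Fix $\sigma_0,\tau_0>0$, and put
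$$h_0(b,g):=h(\sigma_0a+b,\tau_0f+g)\qquad(b\in\operatorname{ri}F,\ g\in\operatorname{ri}G).$$

We check that $h_0$ is balanced for $F$. Restricting (3.1) to $u\in F$ and $z\in G$ shows that $\lambda(\sigma_0a+b,\tau_0f+g)$ is at most the corresponding quantity $\lambda_F(b,g)$ for $F$. Also $\langle\sigma_0a+b,\tau_0f+g\rangle\ge\langle b,g\rangle$. This gives (B1). Property (B2) is inherited from $h$. So is (B3), because a splitting of $(b,g)$ in $F$ is a splitting of $(\sigma_0a+b,\tau_0f+g)$ in $K$.

By induction, $\sup_gh_0(b,g)$ does not depend on $b$. Hence, for any $b,b_0\in\operatorname{ri}F$ and $g_0\in\operatorname{ri}G$,
$$h(\sigma_0a+b_0,\tau_0f+g_0)\le\sup_g h_0(b,g)\le\sup_gh[a,b;f,g]=\sup_{g,\tau}h(a+b,\tau f+g),$$
where the last step is (B3). This proves (4.2).

Finally, let $(x_0,y_0)$ be any pair, and let $(a_0,f_0)$ be a contact of it. By Lemmas 4.2(iii) and 4.1, $h(x_0,y_0)\le S(a_0,f_0)$. Given $x\in K^\circ$, put $a=a_0/m_x(a_0)$ and take $f$ as in Lemma 4.2(i). By (4.2) and (4.1),
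$$\sup_yh(x,y)\ge S(a,f)=S(a_0,f_0)\ge h(x_0,y_0).$$
Thus $\sup_yh(x,y)=\sup h$ for every $x$. ∎

We can now prove the geometric result on which both characterizations rest.

**Theorem 4.6.** *Every reciprocal proper cone is symmetric.*

*Proof.* We may assume that $n\ge2$. By Proposition 3.4, the preceding results apply with $h=\mu$. Put $\nu:=\sup\mu$, and call a pair *central* if $\mu(x,y)=\nu$. By Proposition 4.5 and the upper semicontinuity of $\lambda$, every $x\in K^\circ$ belongs to a normalized central pair. Dually, so does every $y\in(K^*)^\circ$.

In a normalized central pair $(x,y)$, the point $x$ maximizes $\mu(\cdot,y)$. The dual of Lemma 3.1(ii), with $W=H$, therefore gives contacts $(a_i,f_i)$ of $(x,y)$ with
$$\nu y=\sum c_if_i,\qquad c_i>0,\quad\sum c_i=1.\tag{4.3}$$
In particular, every atom of $K$ is linked to some $f_i$.

*Step 1: In a normalized central pair, each member determines the other.*

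Suppose that $(x,y_1)$ and $(x,y_2)$ are normalized central pairs with $y_1\ne y_2$. By concavity, $(x,y)$ is central for $y=(y_1+y_2)/2$. Take the representation (4.3) for this pair.

The numbers $\langle a_i,y_1\rangle$ and $\langle a_i,y_2\rangle$ are at least $\nu$ and have mean $\nu$, so both equal $\nu$. Hence $a_i$ is the first member of a contact of $(x,y_j)$, for $j=1,2$. The second member lies on the ray $K^*\cap(x-a_i)^\perp$ and the value is $\nu$, so that member is $f_i$. Thus $y_j-f_i\in G_{a_i}$.

The line through $y_1$ and $y_2$ lies in the hyperplane $\langle x,\cdot\rangle=1$, so it meets the boundary of $K^*$ at some point $z$. For each $i$, the vector $z-f_i$ lies in $\operatorname{span}G_{a_i}$ and is nonnegative on $F_{f_i}$. By Lemma 4.3(ii), $z-f_i\in K^*$. Averaging gives $z-\nu y\in K^*$, so $z$ is interior, a contradiction. The other half of the claim is dual.

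*Step 2: Let $(x,y)$ be a normalized central pair. Every atom $a$ with $m_x(a)=1$ is the first member of a splitting of $(x,y)$. Every atom $f$ of $K^*$ with $m_y(f)=1$ is the second member of one.*

By duality, it suffices to prove the first assertion. Given $a$, take $f$ as in Lemma 4.2(i), and a contact $(a_i,f_i)$ with $f_i$ linked to $a$. By (4.1),
$$S(a,f)=S(a,f_i)=S(a_i,f_i)=\nu .$$
By (4.2), $\lambda(x,\cdot)$ has supremum $\nu$ on the compact set
$$\{y'\in\mathbb R_+f+G_a:\ \langle x,y'\rangle=1\}.$$
The supremum is attained at some $y'$, which is interior because $\nu>0$. By Step 1, $y'=y$. So $y=\tau f+g$ with $g\in G_a$, and $(a,\tau f)$ is a splitting of $(x,y)$.

*Step 3: If $(x,y)$ is a normalized central pair, then $\langle a,y\rangle=\nu\,m_x(a)$ for every atom $a$.*

Choose a contact $(a_0,f)$ of $(x,y)$ with $f$ linked to $a$. Put $F=F_f$ and $N=\operatorname{span}F$. We first join $a_0$ to the ray of $a$ by a Lipschitz curve of atoms.

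Let $w\in H$ satisfy $\langle w,f\rangle=1$. By (F1), applied to a point of $\operatorname{ri}F$, the coset $w+N$ contains some $x'\in K^\circ$. Apply Step 2 to the normalized central pair containing $x'$. It gives a nontrivial splitting $(u,tf)$ with $t>0$. Here $u$ is an atom by Lemma 4.2(ii), and $u\in w+N$ because $x'-u\in F$. By Lemma 4.3(i),
$$K\cap(w+N)=u+F.\tag{4.4}$$
This equality determines $u$, which we denote by $\Phi(w)$. If $w$ is itself an atom, then $\Phi(w)=w$ by the same lemma.

For $\theta\in\mathbb R$, put
$$w_\theta=(1-\theta)\frac{a_0}{\langle a_0,f\rangle}+\theta\frac{a}{\langle a,f\rangle}.$$
If $\theta=(1-t)\theta_1+t\theta_2$ with $0\le t\le1$, then $(1-t)\Phi(w_{\theta_1})+t\Phi(w_{\theta_2})$ lies in $K\cap(w_\theta+N)$. By (4.4), it dominates $\Phi(w_\theta)$. Hence $\theta\mapsto\langle\Phi(w_\theta),z\rangle$ is convex on $\mathbb R$ for every $z\in K^*$. Since $K^*$ spans $H$, the curve $\theta\mapsto\Phi(w_\theta)$ is locally Lipschitz. So is the curve of atoms
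$$a(\theta):=\Phi(w_\theta)/m_x(\Phi(w_\theta)),$$
which satisfies $a(0)=a_0$ and $a(1)=a/m_x(a)$.

Let $\theta$ be a point of differentiability of this curve. By Step 2, there is a splitting $(a(\theta),f_\theta)$ of $(x,y)$. The functions
$$t\mapsto\langle a(t),y-f_\theta\rangle\quad\text{and}\quad t\mapsto\langle x-a(t),f_\theta\rangle$$
are nonnegative and vanish at $t=\theta$, so their derivatives vanish there. Hence $\langle\dot a(\theta),y\rangle=0$. This holds for almost every $\theta$, and so $\langle a(1),y\rangle=\langle a_0,y\rangle=\nu$.

*Step 4: The order-reversing map.*

For $x\in K^\circ$, let $\Psi(x)$ be the unique vector such that $(x,\Psi(x))$ is central and $\lambda(x,\Psi(x))=1$. This condition is symmetric in the two members. So $\Psi:K^\circ\to(K^*)^\circ$ is a bijection, and its inverse is the corresponding map for $K^*$. Clearly, $\Psi(tx)=t^{-1}\Psi(x)$. By Step 3,
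$$\langle a,\Psi(x)\rangle=m_x(a)\quad\text{for every atom }a .$$
If $x\le x'$, then $m_{x'}\le m_x$ on $K$, and (F3) gives $\Psi(x')\le\Psi(x)$. By duality, $\Psi^{-1}$ also reverses the order. Proposition 2.3 now shows that $K$ is symmetric. ∎

## 5. Z-transformations and the Lyapunov inequality.

The conditions in Theorems 5.1 and 6.2 do not depend on the inner product of $H$, as one sees by viewing elements of $K^*$ as functionals and $D$ as a quadratic form. When $K$ is symmetric, we may therefore assume that $K^*=K$.

**Theorem 5.1.** *For a proper cone $K$ in a finite dimensional real Hilbert space, the following are equivalent:*

- (a) *$K$ is symmetric.*
- (b) *For all $d\in K^\circ$ and $e\in(K^*)^\circ$, there is $D\succ0$ such that $DL+L^*D\succ0$ for every $L\in\mathbf Z(K;d,e)$.*
- (c) *For all $d\in K^\circ$, $e\in(K^*)^\circ$, and $L_1,L_2\in\mathbf Z(K;d,e)$, there is $D\succ0$ such that $DL_i+L_i^*D\succ0$ for $i=1,2$.*

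*Proof.* (a) ⇒ (b): This is the known direction [9], [5], and we recall the argument. Choose $D=P(w)$ with $Dd=e$. For $L\in\mathbf Z(K;d,e)$, the transformation $M=L+D^{-1}L^*D$ belongs to $\mathbf Z(K)$, and
$$Md=Ld+D^{-1}L^*e\in K^\circ .$$
So $M$ is positive stable by Proposition 2.1. It is self-adjoint for the inner product $\langle D\cdot,\cdot\rangle$, and hence $DL+L^*D=DM\succ0$.

(b) ⇒ (c) is clear.

(c) ⇒ (a): Let $(a,f)$ and $(a',f')$ be nontrivial splittings of a normalized pair $(x,y)$, with values $s$ and $s'$. We show that
$$\langle a',f\rangle=\langle a,f'\rangle .$$
Then $K$ is reciprocal, and Theorem 4.6 applies.

Put
$$p=\frac{a\otimes f}{s},\qquad q=\frac{b\otimes g}{1-s},\qquad r=I-p-q.\tag{5.1}$$
These are idempotents whose mutual products vanish, and $p,q\in\Pi(K)$. For $0<\varepsilon<1$, let
$$L_\varepsilon:=(1+\varepsilon^2)I-p-(1-\varepsilon)q\in\mathbf Z(K).$$
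Then $L_\varepsilon x=\varepsilon^2x+\varepsilon b$ and $L_\varepsilon^*y=\varepsilon^2y+\varepsilon g$, so $L_\varepsilon\in\mathbf Z(K;x,y)$. Define $p'$, $q'$, and $L'_\varepsilon$ in the same way from $(a',f')$. By (c), $L_\varepsilon$ and $L'_\varepsilon$ have a common Lyapunov solution $D_\varepsilon\succ0$.

The semigroup $\exp(-tL_\varepsilon)$ is contractive in the norm of $D_\varepsilon$. That is,
$$\|p+\exp(-\varepsilon t)\,q+\exp(-t)\,r\|_{D_\varepsilon}\le\exp(\varepsilon^2t)\qquad(t\ge0).$$
Let $A_1$ and $A_2$ be the transformations on the left for $t=\varepsilon^{-1/2}$ and $t=\varepsilon^{-3/2}$. As $\varepsilon\to0$, their norms are at most $1+o(1)$, and their coefficients with respect to $(p,q,r)$ tend to $(1,1,0)$ and $(1,0,0)$. The identity has coefficients $(1,1,1)$, and these three vectors are independent. Hence $p+q$ and $p$ are linear combinations of $A_1,A_2,I$ whose scalar coefficients tend to $(1,0,0)$ and $(0,1,0)$, respectively. It follows that $p$ and $p+q$ have $D_\varepsilon$-norm at most $1+o(1)$. The same holds for $p'$ and $p'+q'$.

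Conjugate these four idempotents by $D_\varepsilon^{1/2}$. Along a sequence $\varepsilon\to0$, the conjugates converge to idempotents of norm at most one, which are self-adjoint. So the conjugates of $p,q,p',q'$ have self-adjoint limits. The trace is invariant under conjugation and under taking adjoints, and therefore
$$\operatorname{trace}(p\,p'q\,q')=\operatorname{trace}(q'q\,p'p).$$
After clearing denominators, this reads
$$\langle a',f\rangle\,\langle b,f'\rangle\,\langle b',g\rangle\,\langle a,g'\rangle=\langle a,f'\rangle\,\langle a',g\rangle\,\langle b,g'\rangle\,\langle b',f\rangle.\tag{5.2}$$

Put $\delta=\langle a',f\rangle-\langle a,f'\rangle$. Using $b=x-a$, $g=y-f$, and their primed versions, we find that each factor on the left of (5.2) equals the factor in the same position on the right, plus $\delta$. All eight factors are nonnegative. If $\delta\neq0$, one side of (5.2) would therefore be strictly larger than the other. Hence $\delta=0$. ∎

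**Remark 5.2.** On any proper cone, $D=e\otimes e$ is strictly copositive, and for $L\in\mathbf Z(K;d,e)$ and $0\neq u\in K$,
$$\langle(DL+L^*D)u,u\rangle=2\langle u,e\rangle\langle u,L^*e\rangle>0 .$$
Also, any finite subset of $\mathbf Z(K;d,e)$ is exponentially stable under arbitrary switching, because the norm with unit ball $\{u:-d\le u\le d\}$ decays at a uniform rate. So a pair violating (c) is stable under switching and has a common copositive Lyapunov function in the sense of [4]. Theorem 5.1 shows that on every cone that is not symmetric, copositive functions prove the stability of some pair for which positive definite quadratic functions fail.

**Example 5.3.** In $\mathbb R^3$, let $K=\{(t,u,v):t\ge\max(|u|,|v|)\}$, $d=e=(1,0,0)^T$, and
$$L_1=\begin{bmatrix}1&0&0\\0&1&0\\0&-5&6\end{bmatrix},\qquad L_2=\begin{bmatrix}1&0&0\\0&6&5\\0&0&1\end{bmatrix}.$$
The matrices $(6I-L_i)/5$ send $(t,u,v)$ to $(t,u,u)$ and $(t,-v,v)$, so they preserve $K$. Since $L_id=d$ and $L_i^Te=e$, both $L_i$ lie in $\mathbf Z(K;d,e)$. For $z=(0,1,-2)^T$ and $w=L_2z$, we have $L_1w=-4z$. A common Lyapunov solution $D$ would satisfy both $\langle Dz,w\rangle>0$ and $-4\langle Dw,z\rangle>0$, which is impossible.

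We next apply the theorem to the cones studied in [7]. Related results on their self-duality and homogeneity are due to Gowda and Sznajder [8].

**Corollary 5.4.** *Let $\mathcal C$ be a closed convex cone in $\mathbb R^m$ with $\mathcal C-\mathcal C=\mathbb R^m$. Its completely positive cone $\mathcal K$, and likewise its copositive cone $\mathcal E$, satisfies condition (c) of Theorem 5.1 if and only if $\mathcal C\cup-\mathcal C=\mathbb R^m$.*

*Proof.* The two cones are proper and dual to each other ([7], Proposition 2.2), so one is symmetric exactly when the other is. If $\mathcal C\cup-\mathcal C=\mathbb R^m$, both are the semidefinite cone.

Conversely, suppose that $\mathcal K$ is symmetric. Its extreme rays are spanned by the matrices $uu^T$ with $0\neq u\in\mathcal C$. They form a space homeomorphic to the image of $\mathcal C\setminus\{0\}$ in real projective space. This image is compact and connected, and has nonempty interior. The extreme rays of a symmetric cone form a finite disjoint union of compact manifolds without boundary ([6], Chapter IV). By invariance of domain, the image is open, and so it is the whole projective space. ∎

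## 6. Diagonal families and the Stein inequality.

We now consider one transformation at a time and restrict the set of solutions.

**Definition 6.1.** A *diagonal family* for $K$ is a set $\mathcal D$ of transformations $D\succ0$ with $D(K)\subseteq K^*$, closed under multiplication by positive scalars, such that for each $d\in K^\circ$ the map $D\mapsto Dd$ is a homeomorphism of $\mathcal D$ onto $(K^*)^\circ$.

The positive diagonal matrices form such a family for $\mathbb R^n_+$. By Proposition 2.2, the quadratic representations form one for a symmetric cone. Many other cones have diagonal families, as the proof of Corollary 6.3 shows.

**Theorem 6.2.** *For a proper cone $K$ in a finite dimensional real Hilbert space, the following are equivalent:*

- (a) *$K$ is symmetric.*
- (b) *For all $d\in K^\circ$ and $e\in(K^*)^\circ$, there is $D\succ0$ such that $D-T^*DT\succeq0$ for every $T\in\Pi(K)$ with $Td=d$ and $T^*e=e$.*
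- (c) *There is a diagonal family $\mathcal D$ for $K$ such that, for every Schur stable $T\in\Pi(K)$, some $D\in\mathcal D$ satisfies $D-T^*DT\succ0$.*

*Proof.* (a) ⇒ (c): Take $\mathcal D=\{P(w):w\in K^\circ\}$, and let $T\in\Pi(K)$ be Schur stable. Applying $(I-T)^{-1}$ and its adjoint to interior points, we obtain $d,e\in K^\circ$ and $\theta<1$ with $Td\le\theta d$ and $T^*e\le\theta e$. Choose $D\in\mathcal D$ with $Dd=e$. Then $M=D^{-1}T^*DT$ lies in $\Pi(K)$, and $Md\le\theta^2d$. So $M$ has spectral radius at most $\theta^2$, which means that $\theta^2D-T^*DT\succeq0$.

(c) ⇒ (b): We may assume that $\langle d,e\rangle=1$. Let $D$ be the member of $\mathcal D$ with $Dd=e$, and let $T$ be as in (b). For $0<\delta<1$, put
$$T_\delta=(1-\delta)T+\delta\,d\otimes e .$$
The powers of $T$ are bounded, since $T$ preserves $\{u:-d\le u\le d\}$. Hence $T_\delta^{\,j}\to d\otimes e$ as $j\to\infty$.

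For $0<\varepsilon<1$, the transformation $(1-\varepsilon)T_\delta\in\Pi(K)$ is Schur stable. Let $D_\varepsilon\in\mathcal D$ be a Stein solution for it, scaled so that $\langle D_\varepsilon d,d\rangle=1$. If $-d\le u\le d$, then
$$0\le\langle D_\varepsilon(d-u),d+u\rangle=1-\langle D_\varepsilon u,u\rangle .$$
So the $D_\varepsilon$ are bounded. Along a sequence $\varepsilon\to0$, they converge to some $D_0\succeq0$ with $D_0-T_\delta^*D_0T_\delta\succeq0$.

Iterating this inequality and passing to the limit gives $D_0-e\otimes e\succeq0$. This form vanishes at $d$, so $D_0d=e$. Thus $D_\varepsilon d\to e$ along the sequence, and the homeomorphism in Definition 6.1 gives $D_0=D$. Letting $\delta\to0$, we obtain $D-T^*DT\succeq0$.

(b) ⇒ (a): Let $(x,y)$ be a normalized pair, and take $D$ as in (b) for $d=x$ and $e=y$. Let $(a,f)$ be a nontrivial splitting of value $s$, and put
$$v=a-sx,\qquad\omega=f-sy .$$
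With $p$ and $q$ as in (5.1), both $x\otimes y$ and $p+q$ are idempotents in $\Pi(K)$ that fix $x$ and whose adjoints fix $y$. By (b), they are self-adjoint for $\langle D\cdot,\cdot\rangle$. So is their difference
$$p+q-x\otimes y=\frac{v\otimes\omega}{s(1-s)} .$$
Hence $Dv=\kappa\omega$ for some scalar $\kappa$. Since $\langle v,\omega\rangle=s(1-s)$, we have $\|v\|_D^2=\kappa s(1-s)$, and $\kappa>0$.

We claim that $\kappa$ has the same value $\kappa_0$ for all contacts. Let $(a',f')$ and $(a'',f'')$ be contacts. Both have value $\lambda=\lambda(x,y)$. The transformation
$$T=\frac{a''\otimes f'}{\lambda}+\frac{b''\otimes g'}{1-\lambda}\in\Pi(K)$$
satisfies $Tx=x$, $T^*y=y$, and $Tv'=v''$. So $\|v''\|_D\le\|v'\|_D$. By symmetry equality holds, and $\kappa'=\kappa''$.

Now, for a nontrivial splitting $(a,f)$ and any contact $(a',f')$,
$$\kappa_0\langle v,\omega'\rangle=\langle v,Dv'\rangle=\langle v',Dv\rangle=\kappa\langle v',\omega\rangle .$$
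As $\langle v,y\rangle=0$ and $\langle x,\omega\rangle=0$, this is (3.3) with $k=\kappa/\kappa_0$. So $K$ is reciprocal, and Theorem 4.6 applies. ∎

A *logarithmically homogeneous barrier* for $K$ is here a $C^3$ function $B$ on $K^\circ$ that tends to infinity at the boundary and satisfies $\nabla^2B\succ0$ and $B(tw)=B(w)-\vartheta\log t$ for a constant $\vartheta>0$. It has *negative curvature* if
$$\psi_u(w):=-\langle u,\nabla B(w)\rangle$$
is convex in $w$ for every $u\in K$. By Güler [10], the negative logarithm of a hyperbolic polynomial is such a barrier for its hyperbolicity cone, provided that the cone is proper. This covers all proper polyhedral, spectrahedral, and homogeneous cones.

**Corollary 6.3.** *Let $B$ be a logarithmically homogeneous barrier with negative curvature for a proper cone $K$ that is not symmetric. Then there is a Schur stable $T\in\Pi(K)$ such that $\nabla^2B(w)-T^*\nabla^2B(w)T$ is not positive definite for any $w\in K^\circ$.*

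*Proof.* By Theorem 6.2, it suffices to show that the Hessians of $B$ form a diagonal family. The facts needed are in Nesterov and Tunçel [14], and we include the verification.

The family is closed under positive scaling, since $\nabla^2B(tw)=t^{-2}\nabla^2B(w)$. For $u\in K$ and $v\in K^\circ$, the convex function $t\mapsto\psi_u(w+tv)$ tends to $0$ as $t\to\infty$, by homogeneity. It is therefore nonnegative and nonincreasing. Hence $\psi_u\geq0$ and $\nabla^2B(w)K\subseteq K^*$.

Fix $d\in K^\circ$. Given $w\in K^\circ$, choose $\varepsilon>0$ with $d-\varepsilon w\in K$. Then
$$\nabla^2\psi_d(w)\succeq-\varepsilon\nabla^3B(w)[w]=2\varepsilon\nabla^2B(w)\succ0 .$$
So $w\mapsto\nabla^2B(w)d=-\nabla\psi_d(w)$ is a continuous, injective, open map from $K^\circ$ into $(K^*)^\circ$. By convexity, $\psi_d(w)\ge B(w)-B(w+d)$, so $\psi_d$ tends to infinity at the boundary of $K$. For $e\in(K^*)^\circ$, the function $\psi_d(w)+\langle w,e\rangle$ therefore attains its minimum on $K^\circ$, and $\nabla^2B(w)d=e$ at the minimizer. Hence the map is a homeomorphism onto $(K^*)^\circ$. ∎

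**A concluding remark.** Two questions are not settled here. First, we have proved the characterization by diagonal families for the Stein inequality only, and we do not know whether it also holds for the Lyapunov inequality. Second, our proofs let both $d$ and $e$ vary. For fixed $e$, condition (b) of Theorem 6.2 is a weak form of the existence of a monotone Riemannian metric, in the spirit of Petz [15], on one base of $K$. We do not know whether this condition for a single $e$ and all $d$ already forces $K$ to be symmetric.
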